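\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{property}{Property}
\newtheorem{thm}{Theorem}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}

\title{Rescheduling for new orders on one machine:\\
a short proof of strong $\mathcal{NP}$-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When new jobs reach a machine whose old jobs are already optimally sequenced, one looks for a good joint schedule that keeps the old completion times close to their planned values. Rener, Salassa and T'kindt proved that, under a bound on the total absolute deviation of these times, minimizing the number of late jobs or the total tardiness is strongly \NP-hard. We give a simpler proof. It keeps the pattern of their reduction from 3-PARTITION, but needs neither the scaling of the numbers nor the estimate on the cost of reordering old jobs. The same jobs show that the result persists with a common due date, and that minimizing the total weighted completion time under this bound is strongly \NP-hard. A second reduction gives strong \NP-hardness of the two due date objectives under a bound on the maximum deviation.

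\medskip
\noindent\textit{Keywords:} Rescheduling, Single machine, New orders, Total disruption, Computational complexity
\end{abstract}

\section{Introduction}
In rescheduling for new orders, a set of \textit{old jobs} has already been scheduled optimally when a set of \textit{new jobs} arrives. A schedule of both sets is sought that minimizes the same objective. The changes in the completion times of the old jobs, called the \textit{disruption}, must stay within a given limit.

The model is due to \citet{HP04}, who showed among other results that minimizing the maximum lateness under a limit on the total disruption is strongly \NP-hard. \citet{HLP07} allowed an arbitrary initial schedule, and \citet{ZLY16} gave each old job its own limit. \citet{LPR24} studied a limit on the maximum disruption. They obtained weak \NP-hardness for the total weighted completion time and strong \NP-hardness for the number of late jobs. \citet{RST23} proved five problems of this family \NP-hard. The journal version of that work is \citet{RST25}; our theorem numbers and comparisons refer to the 2023 version. We take its Theorem~2 as the main result: with a limit on the total disruption, minimizing the number of late jobs and minimizing the total tardiness are strongly \NP-hard.

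The proof of that theorem adapts the one of \citet{HP04}. Long jobs and unit jobs alternate in the initial schedule, and the new jobs, which encode 3-PARTITION, are meant to take the places of the long ones. The work lies in excluding schedules where unit jobs follow a long job, since these reduce the disruption of the long jobs. To do so, the numbers are scaled, the total disruption is bounded from below in terms of the number $h$ of such unit jobs, and the bound is shown to force $h=0$.

We borrow from these papers the alternating pattern, the target schedule and the choice of a tight disruption limit. Our observation is that the step just described can be removed. If the unit jobs and the new jobs are all due at the sum of their processing times, they can be on time only by preceding every long job. The contributions of this paper are the following:
\begin{itemize}
\item a proof of the main theorem of \citet{RST23} with no scaling and no case analysis, which consists of Property~\ref{prop:key} and the few lines proving Theorem~\ref{thm:main};
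\item two further consequences of that property under a limit on the total disruption, namely strong \NP-hardness with a common due date and for the total weighted completion time;
\item a direct reduction for the two remaining problems of \citet{RST23}, so that all five are proved \NP-hard in the strong sense.
\end{itemize}
The only result used without proof is the strong \NP-completeness of 3-PARTITION.

Section~2 fixes the notation, describes the instance and proves the property. Section~3 derives the complexity results, and Section~4 concludes.

\section{Structural properties}
\subsection{Notation}
The old jobs form a set $J^O$ and the new jobs a set $J^N$. Job $j$ has a positive integer processing time $p_j$, also called its length, and a due date $d_j$ or a weight $w_j$. A schedule $\sigma$ processes the jobs one at a time, without preemption and not before time $0$. Idle time is allowed. We write $C_j(\sigma)$, or $C_j$, for the completion time of $j$, and call $j$ late if $C_j>d_j$. The objectives are the number of late jobs $\overline U$, the total tardiness $\overline T=\sum_j\max(0,C_j-d_j)$ and the total weighted completion time $\overline{wC}=\sum_j w_jC_j$.

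For an objective $f$, the input includes a schedule $\pi^*$ of $J^O$, without idle time, that minimizes $f$ on the old jobs. In a schedule $\sigma$ of $J^O\cup J^N$, an old job $j$ has disruption $\Delta_j=|C_j(\sigma)-C_j(\pi^*)|$. Let $\overline\Delta=\sum_{j\in J^O}\Delta_j$ and $\Delta_{max}=\max_{j\in J^O}\Delta_j$. In the notation of \citet{GLLR79}, the problems are $1|\overline\Delta\le\epsilon|f$ and $1|\Delta_{max}\le\epsilon|f$, where $\epsilon$ is part of the input. A schedule is \textit{feasible} if it meets the disruption constraint.

An instance of 3-PARTITION consists of positive integers $t,y,a_1,\dots,a_{3t}$ with $\sum_k a_k=ty$ and $y/4<a_k<y/2$ for all $k$. In particular $y\ge3$. A solution is a partition of the indices into sets $S_1,\dots,S_t$ with $\sum_{k\in S_i}a_k=y$ for all $i$; such sets necessarily have three elements. Deciding whether a solution exists is \NP-complete even when the numbers are written in unary \citep{GJ79}. Every instance below is built in time polynomial in $t$ and $y$, and its numbers are bounded by a polynomial in $t$ and $y$. Each reduction therefore proves \NP-hardness in the strong sense.

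\subsection{Holding old jobs in place}
Given an instance of 3-PARTITION, let $D=t(y+1)$ and define the following data:
\begin{itemize}
\item $J^O$ consists of \textit{separators} $s_1,\dots,s_t$ of length $1$ and \textit{long jobs} $b_1,\dots,b_t$ of length $y$;
\item $\pi^*=(s_1,b_1,\dots,s_t,b_t)$, so that $b_i$ completes at time $i(y+1)$ and $\pi^*$ ends at time $D$;
\item $J^N$ consists of $3t$ jobs of lengths $a_1,\dots,a_{3t}$;
\item $\epsilon=\sum_{i=1}^t(D-i)$.
\end{itemize}
The separators and the new jobs are called \textit{short}. Their total length is $D$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.42cm,y=0.5cm,font=\small]
\node at (-1.5,2.5) {$\pi^*$};
\draw[->] (0,2)--(16.5,2);
\draw (0,2) rectangle (1,3);   \node at (0.5,2.5) {$s_1$};
\draw (1,2) rectangle (6,3);   \node at (3.5,2.5) {$b_1$};
\node at (7.5,2.5) {$\dots$};
\draw (9,2) rectangle (10,3);  \node at (9.5,2.5) {$s_t$};
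\draw (10,2) rectangle (15,3); \node at (12.5,2.5) {$b_t$};
\node at (-1.5,0.5) {$\sigma^0$};
\draw[->] (0,0)--(29.5,0);
\draw (0,0) rectangle (1,1);   \node at (0.5,0.5) {$s_1$};
\draw (1,0) rectangle (6,1);   \node at (3.5,0.5) {$S_1$};
\node at (7.5,0.5) {$\dots$};
\draw (9,0) rectangle (10,1);  \node at (9.5,0.5) {$s_t$};
\draw (10,0) rectangle (15,1); \node at (12.5,0.5) {$S_t$};
\draw (15,0) rectangle (20,1); \node at (17.5,0.5) {$b_1$};
\node at (21.5,0.5) {$\dots$};
\draw (23,0) rectangle (28,1); \node at (25.5,0.5) {$b_t$};
\node[below] at (0,0) {$0$};
\node[below] at (15,0) {$D$};
\node[below] at (28,0) {$D+ty$};
\end{tikzpicture}
\caption{The initial schedule and the schedule built from a solution of 3-PARTITION.}
\label{fig:main}
\end{figure}

\begin{property}\label{prop:key}
There is a schedule with $\overline\Delta\le\epsilon$ that completes all short jobs by time $D$ if and only if 3-PARTITION has a solution.
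\end{property}

\begin{proof}
Given a solution, replace each $b_i$ in $\pi^*$ by the new jobs of $S_i$, and append $b_1,\dots,b_t$. Call this schedule $\sigma^0$ (Figure~\ref{fig:main}). The short jobs complete by time $D$, no separator moves, and $b_i$ is delayed by $(D+iy)-i(y+1)=D-i$. Hence $\overline\Delta=\epsilon$.

Conversely, take a schedule as in the statement. The short jobs fill $[0,D]$, so the $i$-th long job to be processed completes at time $D+iy$ or later. Therefore
\[
\sum_{i=1}^t\Delta_{b_i}\;\ge\;\sum_{i=1}^t C_{b_i}-\sum_{i=1}^t i(y+1)\;\ge\;\sum_{i=1}^t(D+iy)-\sum_{i=1}^t i(y+1)\;=\;\epsilon .
\]
The long jobs use up the whole allowance, so no separator has moved. The separators cut the rest of $[0,D]$ into $t$ intervals of length $y$, and the new jobs fill these intervals. This is a solution of 3-PARTITION.
\end{proof}

\section{Complexity results}
Table~\ref{tb:results} lists the five problems treated by \citet{RST23} and indicates where each is proved strongly \NP-hard below. Theorem~\ref{thm:main} is their main theorem, and its proof uses nothing that comes after it.

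\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll}
Problem & \citet{RST23} & Strongly \NP-hard by\\
\hline
$1|\overline\Delta\le\epsilon|\overline U$ & strongly \NP-hard & Theorem~\ref{thm:main} or~\ref{thm:common}\\
$1|\overline\Delta\le\epsilon|\overline T$ & strongly \NP-hard & Theorem~\ref{thm:main} or~\ref{thm:common}\\
$1|\overline\Delta\le\epsilon|\overline{wC}$ & \NP-hard & Theorem~\ref{thm:wc}\\
$1|\Delta_{max}\le\epsilon|\overline U$ & \NP-hard & Theorem~\ref{thm:max}; first by \citet{LPR24}\\
$1|\Delta_{max}\le\epsilon|\overline T$ & \NP-hard & Theorem~\ref{thm:max}\\
\hline
\end{tabular}
\caption{The five rescheduling problems.}
\label{tb:results}
\end{table}

\begin{thm}[\citealp{RST23}]\label{thm:main}
Both $1|\overline\Delta\le\epsilon|\overline U$ and $1|\overline\Delta\le\epsilon|\overline T$ are \NP-hard in the strong sense.
\end{thm}

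\begin{proof}
Take the data of Section~2.2. Give the short jobs due date $D$ and the long jobs due date $D+ty$. No job is late in $\pi^*$, so $\pi^*$ is optimal for both objectives. If 3-PARTITION has a solution, then $\sigma^0$ is feasible and has $\overline U=\overline T=0$. Conversely, a feasible schedule with $\overline U=0$ or $\overline T=0$ completes all short jobs by time $D$, and Property~\ref{prop:key} gives a solution.
\end{proof}

In this proof $\pi^*$ is optimal, which is all the model asks, but for $t\ge2$ it is not in earliest due date order. The next result shows that the hardness does not depend on this freedom.

\begin{thm}\label{thm:common}
Theorem~\ref{thm:main} holds even when all old and new jobs have the same due date. In particular, it holds when $\pi^*$ must be in earliest due date order.
\end{thm}

\begin{proof}
Take the data of Section~2.2 and give every job due date $D$. Again no job is late in $\pi^*$. Let $K=y+2y+\dots+ty$. If 3-PARTITION has a solution, then $\sigma^0$ has $\overline U=t$ and $\overline T=K$.

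Conversely, take a feasible schedule with $\overline U\le t$ or $\overline T\le K$. The jobs have total length $D+ty$ and none is longer than $y$, so the last $t$ jobs complete no earlier than $D+y,\dots,D+ty$, respectively. They contribute $t$ to $\overline U$ and at least $K$ to $\overline T$, so all other jobs complete by time $D$. The last $t$ jobs then have total length at least $ty$. Since every short job is shorter than $y$, they are the long jobs, and Property~\ref{prop:key} applies.
\end{proof}

For the total weighted completion time we use a classical inequality; see \citet{Q93}.

\begin{thm}\label{thm:wc}
Problem $1|\overline\Delta\le\epsilon|\overline{wC}$ is \NP-hard in the strong sense.
\end{thm}

\begin{proof}
Take the data of Section~2.2, with $w_j=p_j$ for old jobs and $w_j=2p_j$ for new jobs. In any schedule, $C_j$ is at least the total length of $j$ and its predecessors. Multiplying by $p_j$ and summing over all jobs gives
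\[
\sum_j p_jC_j\;\ge\;Q:=\frac12\Big(\sum_j p_j\Big)^2+\frac12\sum_j p_j^2,
\]
with equality exactly when there is no idle time. The same argument applied to $J^O$ alone shows that $\pi^*$ is optimal. Let $A$ be its cost. Since $p_j\le y$, every feasible schedule satisfies
\begin{equation}\label{eq:wc}
\overline{wC}\;=\;2\sum_j p_jC_j-A-\sum_{j\in J^O}p_j\big(C_j-C_j(\pi^*)\big)
\;\ge\;2Q-A-y\overline\Delta\;\ge\;2Q-A-y\epsilon .
\end{equation}
If 3-PARTITION has a solution, $\sigma^0$ attains this bound: it has no idle time, fixes the separators and delays the long jobs by $\epsilon$ in total.

Conversely, suppose that a feasible schedule attains the bound in~\eqref{eq:wc}. Then it has no idle time, $\overline\Delta=\epsilon$, and $p_j(C_j-C_j(\pi^*))=y\Delta_j$ for every old job $j$. As $y>1$, the separators have not moved, and so
\[
\sum_{i=1}^t C_{b_i}\;=\;\epsilon+\sum_{i=1}^t i(y+1)\;=\;\sum_{i=1}^t(D+iy).
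\]
The schedule ends at time $D+ty$, so the $i$-th long job to be processed completes by time $D+iy$. By the last equation it completes exactly then. Thus the long jobs fill $[D,D+ty]$, the short jobs complete by time $D$, and Property~\ref{prop:key} applies.
\end{proof}

The maximum disruption needs a different instance. In their Theorem~1, \citet{RST23} use two consecutive old jobs of total length $2\epsilon$, which can be swapped in only one position. We use $t$ such pairs. For $\overline U$ the result is due to \citet{LPR24}, and we claim no novelty for that case.

\begin{thm}\label{thm:max}
Both $1|\Delta_{max}\le\epsilon|\overline U$ and $1|\Delta_{max}\le\epsilon|\overline T$ are \NP-hard in the strong sense.
\end{thm}

\begin{proof}
Given an instance of 3-PARTITION, let $\epsilon=6ty$, and let $r_i=(4t+i)y$ and $E_i=2i\epsilon$ for $i=0,\dots,t$. Note that $r_i<\epsilon$. Define the following data:
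\begin{itemize}
\item $J^O$ consists of $t$ pairs $(u_i,v_i)$ with $p_{u_i}=\epsilon+r_i$ and $p_{v_i}=\epsilon-r_i$, for $i=1,\dots,t$;
\item $\pi^*=(u_1,v_1,\dots,u_t,v_t)$, so that pair $i$ occupies $[E_{i-1},E_i]$;
\item each old job $j$ has due date $C_j(\pi^*)$, so that $\pi^*$ is optimal;
\item $J^N$ consists of $r_0$ \textit{urgent} jobs of length $1$, due at time $r_0$, and $3t$ jobs of lengths $a_1,\dots,a_{3t}$, due at time $E_t+r_t$.
\end{itemize}
The interval $[r_0,E_t+r_t]$ splits into consecutive intervals $G_1,H_1,\dots,G_t,H_t$, where
\[
G_i=[E_{i-1}+r_{i-1},\,E_{i-1}+r_i]\qquad\text{and}\qquad H_i=[E_{i-1}+r_i,\,E_i+r_i]
\]
have lengths $y$ and $2\epsilon$.

Given a solution of 3-PARTITION, process the urgent jobs in $[0,r_0]$, the jobs of $S_i$ in $G_i$, and $v_i$ followed by $u_i$ in $H_i$. Each $v_i$ is advanced by $\epsilon$, each $u_i$ is delayed by $\epsilon$, and no new job is late. The schedule is feasible, with $\overline U=t$ and $\overline T=t\epsilon$.

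Conversely, take a feasible schedule with $\overline U\le t$ or $\overline T\le t\epsilon$. An urgent job that follows $u_1$ is late by more than $\epsilon$, so there are at most $t$ of these. Hence at least $4ty-t>\epsilon/2$ urgent jobs precede $u_1$. For $i\ge2$, feasibility makes every job of the first $i-1$ pairs start by time $E_{i-1}+r_{i-1}$, while $u_i$ completes no earlier than $E_{i-1}+r_i$. So each $u_i$ follows all earlier pairs and more than $\epsilon/2$ urgent jobs, and it is late by more than $\epsilon/2$. There are two cases for pair $i$.
\begin{itemize}
\item If $v_i$ follows $u_i$, it too is late by more than $\epsilon/2$. The pair contributes $2$ to $\overline U$ and more than $\epsilon$ to $\overline T$.
\item If $v_i$ precedes $u_i$, the pair fills $H_i$, because by feasibility $v_i$ starts no earlier than $E_{i-1}+r_i$ and $u_i$ completes by $E_i+r_i$. The pair contributes $1$ to $\overline U$ and $\epsilon$ to $\overline T$.
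\end{itemize}
Either bound on the objective forces the second case for every pair and leaves no new job late. The urgent jobs then fill $[0,r_0]$ and the other new jobs fill $G_1,\dots,G_t$, which solves 3-PARTITION.
\end{proof}

\section{Conclusions}
The main theorem of \citet{RST23} follows from two observations. Short jobs that meet their due date fill an initial interval, and the long jobs pushed out of that interval consume all the allowed disruption. The same instance covers a common due date and the total weighted completion time, and a chain of swapped pairs covers the two due date objectives under a limit on the maximum disruption.

Every schedule that we built from a solution of 3-PARTITION is free of idle time, and every converse argument allows idle time. All four theorems therefore hold whether or not idle time may be inserted.

\end{document}
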